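\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathcal C}
\newcommand{\Q}{\mathcal Q}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{{\rm T}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Topological Criteria for the Lipschitz Stability of Nonconvex Split Equality and Split Feasibility Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We relate the Lipschitz stability of finite-dimensional nonhomogeneous split equality and split feasibility problems to the topology of their solution sets. Both the matrices and the right-hand side are perturbed. Suppose that the solution map is locally bounded and that the constraint sets are closed and super-regular, as are closed convex sets, prox-regular sets and closed $C^1$ submanifolds. Then the solution map is Lipschitz continuous around given data if and only if the sum of the Betti numbers of the solution set is finite and constant near these data. For arbitrary closed constraint sets, the solution map is Lipschitz-like at every solution if the nearby solution sets form a topologically trivial family, or if they are uniformly bounded, nonempty and acyclic. For closed semialgebraic sets, a locally constant Euler characteristic suffices. The results also cover affinely perturbed generalized equations, and four examples show their limits.
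\end{abstract}

\noindent\textbf{Keywords:} Nonhomogeneous split equality problem, nonhomogeneous split feasibility problem, Lipschitz-likeness, limiting normal cone, super-regular set, Betti number, Euler characteristic.

\medskip
\noindent\textbf{2020 Mathematics Subject Classification:} 49J53, 49K40, 90C31, 55N30, 14P10.

\section{Introduction}

The \textit{split feasibility problem} of Censor and Elfving~\cite{CE} asks for a point of a set $\C$ that a given matrix maps into a set $\Q$. The \textit{split equality problem} of Moudafi~\cite{Mou} asks for points of $\C$ and $\Q$ with the same image under two given matrices. Adding a constant vector to the data leads to the \textit{nonhomogeneous} versions of these problems; see~\cite{RT,HXY2}.

Solution stability for the two models was first studied by Huong, Xu and Yen~\cite{HXY1,HXY2}. In~\cite{HXY2}, for normally regular and possibly nonconvex sets, they characterized the Lipschitz-likeness of the solution map at a nonzero solution by a condition on normal cones. Uderzo~\cite{Ud} has since given dual sufficient conditions for several Lipschitzian properties of convex split feasibility problems in Banach spaces. In~\cite[Example~5.1]{HXY2}, Lipschitz-likeness fails at exactly one solution. The solution set is pinched at that point, and a small change of the data breaks it into two pieces. This suggests a general question: \textit{is the loss of Lipschitz stability the same event as a change in the topology of the solution set?}

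Two classical results point in this direction. For convex problems, the Robinson--Ursescu theorem~\cite{Rob,Urs} says that Lipschitz-likeness can be lost only where solvability is lost. For smooth nonlinear programs, Guddat, Jongen and R\"uckmann~\cite{GJR} proved that a compact feasible set keeps its homeomorphism type under all $C^1$-small perturbations of the constraint functions if and only if it satisfies the Mangasarian--Fromovitz condition; see~\cite{JTW} for semi-infinite systems. The necessity part of that theorem relies on the freedom to reshape the constraints near a single point. A split problem offers no such freedom. Its constraint sets are fixed and may be nonsmooth, and each perturbation acts on all solutions at once.

Our aim is to answer the above question. The main result, Theorem~\ref{thmB}, concerns super-regular constraint sets and locally bounded solution maps. It states that \textit{the solution map is Lipschitz continuous around given data if and only if the total Betti number of the solution set is finite and constant near these data}. Thus a single integer decides Lipschitz stability, and no continuity of the solution map is assumed in advance. Theorem~\ref{thmA} gives sufficient conditions for arbitrary closed sets. One of them is a Robinson--Ursescu theorem for bounded solution sets in which convexity is replaced by acyclicity. Another says that, for semialgebraic sets, a constant Euler characteristic is enough. As a consequence, for $C^1$ constraint systems with locally bounded feasible sets, affine perturbations and the total Betti number already detect the failure of the Mangasarian--Fromovitz condition (Theorem~\ref{thmNLP}).

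Several of our tools come from topology. Recovering a set from the topology of its plane sections goes back to Aumann's characterization of convexity~\cite{Au} and to Schapira's inversion formula~\cite{Sch}. Testing a sheaf on half-open cones is a basic device of Kashiwara and Schapira~\cite[Chapter~V]{KS}, and the limiting normal cone of a closed set appears as a part of its microsupport in~\cite{KMS}. Lemma~\ref{lens} and Theorem~\ref{thmA} are a direct, local use of these ideas. Theorem~\ref{thmB} requires more, because equal Betti numbers do not prevent one cycle from dying while another is born. Moreover, no stratification or Sard-type theorem is available for the sets in question: the tangent planes of a $C^1$ surface can fill an open set~\cite{Bu}. We exclude such exchanges of cycles by a parity argument. It starts from a Baire category step of a kind familiar in sheaf theory~\cite{DW}. The passage from Lipschitz stability to homotopy equivalence uses Michael's method for paraconvex sets~\cite{Mi}.

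Section~\ref{s2} collects the tools. Split equality problems are treated in Section~\ref{s3}, and split feasibility problems in Section~\ref{s4}. Section~\ref{s5} contains the examples, and Section~\ref{s6} concludes the paper.

Vectors carry the Euclidean norm and matrices the operator norm. The transpose of $M$ is $M^\T$, the closed unit ball is $\overline{\mathbb B}$, and the interior of a set $P$ is $\inte P$. For a set-valued map $F$ and a set $K$, we write $F(K)=\bigcup_{w\in K}F(w)$.

\section{Preliminaries}\label{s2}

We first recall some notions of variational analysis~\cite{Mor,RW}, and then the topological facts to be used.

\medskip
Let $\Omega\subset\R^d$ be closed and $u\in\Omega$. The \textit{regular normal cone} $\widehat N(u;\Omega)$ consists of the vectors $v$ with $\langle v,u'-u\rangle\le o(\|u'-u\|)$ for $u'\in\Omega$. The \textit{limiting normal cone} $N(u;\Omega)$ consists of the limits of sequences $v_k\in\widehat N(u_k;\Omega)$, where $u_k\in\Omega$ and $u_k\to u$. The map $N(\cdot\,;\Omega)$ has closed graph, and the normal cone to a product of sets is the product of their normal cones. The set $\Omega$ is \textit{normally regular} at $u$ if the two cones coincide.

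Following Lewis, Luke and Malick~\cite[Section~4]{LLM}, we call a closed set $\Omega$ \textit{super-regular} if, for each $\bar u\in\Omega$ and $\varepsilon>0$, there is a neighborhood $U$ of $\bar u$ such that
\begin{equation}\label{super}
\langle v,u'-u\rangle\le\varepsilon\|v\|\,\|u'-u\|\qquad\forall u,u'\in\Omega\cap U,\ \forall v\in N(u;\Omega).
\end{equation}
Such a set is normally regular at all its points, and a product of super-regular sets is super-regular. Closed convex, prox-regular and amenable sets are super-regular~\cite{LLM}. The last class includes the closed $C^1$ submanifolds and the inverse images of closed convex sets under $C^1$ submersions.

A map $F:\R^k\rightrightarrows\R^d$ is \textit{Lipschitz-like} at $(\bar w,\bar u)\in\gph F$ if there are $\ell>0$ and neighborhoods $O$ of $\bar w$ and $U$ of $\bar u$ such that
\[
F(w')\cap U\subset F(w)+\ell\|w'-w\|\overline{\mathbb B}\qquad\forall w,w'\in O.
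\]
The infimum of such $\ell$ is the \textit{exact Lipschitzian bound}. If the inclusion holds with $U=\R^d$, then $F$ is \textit{Lipschitz continuous} around $\bar w$. The map is \textit{locally bounded} at $\bar w$ if $F(O)$ is bounded for some neighborhood $O$ of $\bar w$. If, in addition, its graph is closed, then any open set containing $F(\bar w)$ contains $F(w)$ for all $w$ near $\bar w$.

\begin{theorem}[{See \cite[Theorem~9.40]{RW} and \cite[Theorem~1.42]{Mor}}]\label{crit}
Let $F$ have closed graph.
\begin{itemize}
\item[\rm(a)] $F$ is Lipschitz-like at $(\bar w,\bar u)\in\gph F$ if and only if $(w',0)\in N((\bar w,\bar u);\gph F)$ implies $w'=0$. The exact Lipschitzian bound is then
$\sup\{\|w'\|:(w',u')\in N((\bar w,\bar u);\gph F),\ \|u'\|\le1\}$.
\item[\rm(b)] If $F$ is locally bounded at $\bar w$, then it is Lipschitz continuous around $\bar w$ if and only if it is Lipschitz-like at $(\bar w,\bar u)$ for every $\bar u\in F(\bar w)$.
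\end{itemize}
\end{theorem}

All spaces below are locally closed subsets of Euclidean spaces. We write $H^*(X)$ for \v Cech cohomology with coefficients in $\Z_2$, summed over all degrees, and $H^*_c(X)$ for its version with compact supports. The \textit{total Betti number} of a compact set $X$ is
\[
\beta(X):=\dim H^*(X).
\]
It is a homotopy invariant, and it is finite if $X$ is a neighborhood retract in $\R^d$. We call $X$ \textit{acyclic} if $\beta(X)=1$. Nonempty contractible compact sets are acyclic.

By a \textit{complex} on $X$ we mean an object $\G$ of the bounded derived category of sheaves of $\Z_2$-vector spaces. The total cohomology of its stalk at $w$ is denoted by $\G_w$. The complex is \textit{locally constant} if its cohomology sheaves are so. The following facts are standard; see~\cite[Chapter~II]{KS} and~\cite{Br}.
\begin{itemize}
\item[(T1)] If $\pi:X\to Y$ is continuous and $Z\subset Y$ is locally closed, then $H_c^*(Z;R\pi_!\Z_2)=H_c^*(\pi^{-1}(Z))$. In particular, the stalk of $R\pi_!\Z_2$ at $w$ is $H_c^*(\pi^{-1}(w))$, and $H_c^*(X)=0$ if all these stalks vanish. A continuous surjection of compact spaces with acyclic fibers induces an isomorphism in cohomology (the Vietoris--Begle theorem).
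\item[(T2)] For a closed subset $Z\subset X$ there is an exact sequence
\[
\cdots\to H_c^q(X\setminus Z;\G)\to H_c^q(X;\G)\to H_c^q(Z;\G)\to H_c^{q+1}(X\setminus Z;\G)\to\cdots.
\]
Also, $H_c^*(\,\cdot\,;\G)$ turns disjoint unions of open sets into direct sums.
\item[(T3)] A locally constant complex $\G$ on a contractible topological manifold $X$, possibly with boundary, is constant. Hence $H_c^*(Z;\G)\cong H_c^*(Z)\otimes\G_w$ for every locally closed $Z\subset X$ and every $w\in X$.
\item[(T4)] For compact $X\subset\R^d$, the space $H^*(X)$ is the direct limit of the spaces $H^*(P)$ over the compact neighborhoods $P$ of $X$.
\end{itemize}
The \textit{Euler characteristic} of a locally closed semialgebraic set is $\chi(X):=\sum_q(-1)^q\dim H_c^q(X)$. It equals the alternating count of the cells in a cell decomposition of $X$, and it is the usual Euler characteristic when $X$ is compact. We need the following rule~\cite[Chapter~4, Section~2]{vdD}.
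\begin{itemize}
\item[(T5)] If $\pi:X\to Y$ is semialgebraic and $\chi(\pi^{-1}(w))=e$ for all $w\in Y$, then $\chi(X)=e\,\chi(Y)$.
\end{itemize}
Finally, a \textit{half-cell} is the intersection of an open convex set $D$ with a closed half-space whose boundary meets $D$. A half-cell is homeomorphic to a closed half-space. Therefore
\begin{equation}\label{half}
H_c^*(L)=0\quad\text{for every half-cell }L.
\end{equation}

\section{Nonhomogeneous Split Equality Problems}\label{s3}

Let $\C\subset\R^n$ and $\Q\subset\R^m$ be closed sets. Given $A\in\R^{l\times n}$, $B\in\R^{l\times m}$ and $c\in\R^l$, the \textit{nonhomogeneous split equality problem} (NSEP) is to find $(x,y)\in\C\times\Q$ with $Ax-By=c$. We put
\[
d=n+m,\quad \Omega=\C\times\Q,\quad u=(x,y),\quad M=[A\ \ {-B}],\quad w=(M,c)\in W:=\R^{l\times d}\times\R^l.
\]
The solution map $\Phi:W\rightrightarrows\R^d$ is then
\begin{equation}\label{Phi}
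\Phi(w)=\{u\in\Omega: Mu=c\}.
\end{equation}
For $Z\subset W$, let $E_Z:=\{(w,u):w\in Z,\ u\in\Phi(w)\}$ be the part of $\gph\Phi$ lying over $Z$. The regularity condition of~\cite{HXY2} at a solution $u=(x,y)$ is
$(A^\T)^{-1}(-N(x;\C))\cap(B^\T)^{-1}(N(y;\Q))=\{0\}$. In our notation it reads
\begin{equation}\label{reg}
M^\T z\in N(u;\Omega)\ \Longrightarrow\ z=0.
\end{equation}

Our first result requires no regularity of the constraint sets.

\begin{theorem}\label{thmA}
Let $O\subset W$ be open, and suppose that one of the following conditions holds:
\begin{itemize}
\item[\rm(a)] for some space $S$, there is a homeomorphism of $E_O$ onto $O\times S$ that preserves the coordinate $w$;
\item[\rm(b)] $\Phi(O)$ is bounded and $\Phi(w)$ is acyclic for every $w\in O$;
\item[\rm(c)] $\Omega$ is semialgebraic and $\chi(\Phi(w))$ is the same for all $w\in O$.
\end{itemize}
Then $\Phi$ is Lipschitz-like at $(\bar w,\bar u)$ for every $\bar w=(\bar M,\bar c)\in O$ and every $\bar u\in\Phi(\bar w)$. Moreover, if $\alpha>0$ is such that $(M,M\bar u)\in O$ whenever $\|M-\bar M\|<\alpha$, then the exact Lipschitzian bound of $\Phi(\bar M,\cdot)$ at $(\bar c,\bar u)$ is at most $1/\alpha$.
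\end{theorem}

For convex sets with $\Phi(O)$ bounded, condition (b) just says that all the problems with data in $O$ are solvable. Condition (c) holds, in particular, if $\Omega$ is semialgebraic and the sets $\Phi(w)$, $w\in O$, are pairwise homeomorphic.

The main result is the following characterization.

\begin{theorem}\label{thmB}
Suppose that $\Omega$ is super-regular, which is the case if $\C$ and $\Q$ are, and that $\Phi$ is locally bounded at $\bar w\in W$. Then the following properties are equivalent:
\begin{itemize}
\item[\rm(i)] condition~\eqref{reg} holds for $w=\bar w$ at every $u\in\Phi(\bar w)$;
\item[\rm(ii)] $\Phi$ is Lipschitz continuous around $\bar w$;
\item[\rm(iii)] $\Phi(\bar w)$ is a neighborhood retract in $\R^d$, and $\Phi(w)$ is homotopy equivalent to it for all $w$ near $\bar w$;
\item[\rm(iv)] $\beta(\Phi(w))$ is finite and constant on a neighborhood of $\bar w$.
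\end{itemize}
If $\Omega$ is also semialgebraic, they are equivalent to
\begin{itemize}
\item[\rm(v)] $\chi(\Phi(w))$ is constant on a neighborhood of $\bar w$.
\end{itemize}
\end{theorem}

The proofs do not use the product structure of $\Omega$. Both theorems hold for the map~\eqref{Phi} with any closed set $\Omega\subset\R^d$, and we prove them in this form.

We call $w\in W$ \textit{critical} if~\eqref{reg} fails at some $u\in\Phi(w)$. Let $\pi:\gph\Phi\to W$ be the projection, and put $\F:=R\pi_!\Z_2$. By (T1),
\begin{equation}\label{stalk}
\F_w=H_c^*(\Phi(w)),\qquad H_c^*(Z;\F)=H_c^*(E_Z).
\end{equation}
Suppose that $O$ is open and $\Phi(O)$ is bounded. Then $\pi$ is proper over $O$, so $\F=R\pi_*\Z_2$ on $O$. Consequently, homogeneous classes $\xi_1,\dots,\xi_k\in H^*(E_O)$ define a morphism
\begin{equation}\label{sigma}
\sigma:V_O\to\F|_O,\qquad \sigma_w(e_i)=\xi_i|_{\Phi(w)}.
\end{equation}
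Here $V$ is the graded space with basis $e_1,\dots,e_k$, where $\deg e_i=\deg\xi_i$, and $V_O$ is the constant complex with stalk $V$. If the $\xi_i$ restrict to a basis of $H^*(\Phi(w))$ for every $w\in O$, then $\sigma$ is an isomorphism and $\F$ is constant on $O$.

\medskip
We start with the normal cone criterion of~\cite{HXY2}. For general closed sets it is a standard consequence of Theorem~\ref{crit}.

\begin{lemma}\label{lemreg}
The map $\Phi$ is Lipschitz-like at $(w,u)\in\gph\Phi$ if and only if~\eqref{reg} holds. In this case, the exact Lipschitzian bound of $\Phi(M,\cdot)$ at $(c,u)$ is
\begin{equation}\label{bound}
\sup\big\{\|z\|:\dist\big(M^\T z,N(u;\Omega)\big)\le1\big\}.
\end{equation}
\end{lemma}

\begin{proof}
The diffeomorphism $(M,c,u)\mapsto(M,c-Mu,u)$ carries $\gph\Phi$ onto $\R^{l\times d}\times\{0\}\times\Omega$. By the rule for changes of coordinates~\cite[Exercise~6.7]{RW},
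\[
N((w,u);\gph\Phi)=\big\{(-zu^\T,\,z,\,v-M^\T z):z\in\R^l,\ v\in N(u;\Omega)\big\}.
\]
In the same way, the normals to $\gph\Phi(M,\cdot)$ are the pairs $(z,v-M^\T z)$. Both claims now follow from Theorem~\ref{crit}(a).
\end{proof}

Next, we show that one degenerate solution leaves a trace in the cohomology of the graph, whatever happens at the other solutions. Suppose that
\begin{equation}\label{deg}
w_0=(M_0,c_0),\qquad u_0\in\Phi(w_0),\qquad \|z\|=1,\qquad M_0^\T z\in\widehat N(u_0;\Omega).
\end{equation}
We identify $\R^d\times\R$ with an affine subspace of $W$ through $w_0$ by the map
\begin{equation}\label{family}
(p,t)\longmapsto(M_0+zp^\T,\ c_0+tz).
\end{equation}
Put $\Omega':=\{u\in\Omega:M_0u-c_0\in\R z\}$ and $h(u):=\langle z,M_0u-c_0\rangle=\langle M_0^\T z,u-u_0\rangle$. Then
\begin{equation}\label{slice}
\Phi(p,t)=\{u\in\Omega':h(u)+\langle p,u\rangle=t\}.
\end{equation}

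\begin{lemma}\label{lens}
Under~\eqref{deg}, every neighborhood of the origin in $\R^d\times\R$ contains a semialgebraic half-cell $L$ with $\dim H_c^*(E_L)=1$.
\end{lemma}

\begin{proof}
Let $\delta>0$. Since $M_0^\T z$ is a regular normal, there is $r\in(0,1]$ such that
\begin{equation}\label{cone}
h(u)<\delta\|u-u_0\|\quad\text{whenever }u\in\Omega,\ 0<\|u-u_0\|\le r.
\end{equation}
The set
\[
L:=\big\{(p,t):0\le t-\langle p,u_0\rangle<r(\delta-\|p\|)\big\}
\]
is a semialgebraic half-cell. It lies in the given neighborhood if $\delta$ is small. Consider the projection $E_L\to\Omega'$, $(w,u)\mapsto u$. By~\eqref{slice}, its fiber over $u$ is homeomorphic to
\[
L_u:=\big\{p\in\R^d:0\le h(u)+\langle p,a\rangle<r(\delta-\|p\|)\big\},\qquad a:=u-u_0.
\]
For $u=u_0$ this is an open ball of radius $\delta$.

Let $u\ne u_0$. We claim that $L_u$ is empty or a half-cell. The second inequality in its definition describes an open convex set, and the first a closed half-space. Suppose that $p\in L_u$. Then $\|p\|<\delta$, and hence $h(u)>-\delta\|a\|$. Also,
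\[
h(u)<r(\delta-\|p\|)+\|p\|\,\|a\|\le\delta\max\{r,\|a\|\}.
\]
This gives $h(u)<\delta\|a\|$ if $\|a\|\ge r$. If $\|a\|<r$, the same inequality holds by~\eqref{cone}. Thus $p_*:=-h(u)a/\|a\|^2$ satisfies $\|p_*\|<\delta$ and $h(u)+\langle p_*,a\rangle=0$. So the boundary of the half-space meets the open convex set, and the claim is proved.

By~\eqref{half} and (T1), the open part $\{u\ne u_0\}$ of $E_L$ has vanishing cohomology with compact supports. By (T2), $H_c^*(E_L)\cong H_c^*(L_{u_0})$, and the latter space is one-dimensional.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thmA}.} We show that $O$ contains no critical point. Suppose that $w=(M,c)\in O$, $u\in\Phi(w)$, $\|z\|=1$ and $M^\T z\in N(u;\Omega)$. Choose $u_0\in\Omega$ near $u$ and $v\in\widehat N(u_0;\Omega)$ near $M^\T z$, and set
\[
M_0:=M+z(v-M^\T z)^\T,\qquad c_0:=M_0u_0.
\]
Then~\eqref{deg} holds, and we may assume that $w_0\in O$. Lemma~\ref{lens} gives a half-cell $L\subset O$ with $\dim H_c^*(E_L)=1$.

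In case (a), $\pi$ is a product projection over $O$, so $\F$ is constant on $O$. In case (b), the same follows from~\eqref{sigma} with the single class $\xi_1=1\in H^0(E_O)$. In both cases~\eqref{stalk}, (T3) and~\eqref{half} yield $H_c^*(E_L)=0$, a contradiction. In case (c), (T5) and $\chi(L)=0$ yield $\chi(E_L)=0$, whereas $\dim H_c^*(E_L)=1$ forces $\chi(E_L)=\pm1$. So no point of $O$ is critical, and the first assertion follows from Lemma~\ref{lemreg}.

For the second assertion we use a rank-one perturbation, as in the radius theorem of~\cite{DLR}. Suppose that $\|z\|=1$, $v\in N(\bar u;\Omega)$ and $\|v-\bar M^\T z\|<\alpha$. Then $M:=\bar M+z(v-\bar M^\T z)^\T$ gives a critical point $(M,M\bar u)\in O$, which is impossible. Hence the supremum~\eqref{bound} at $(\bar w,\bar u)$ is at most $1/\alpha$. \hfill$\Box$

\medskip
The next lemma describes the solution sets near noncritical data.

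\begin{lemma}\label{retract}
Let $\Omega$ be super-regular, and let $\Phi$ be locally bounded at a noncritical point $\bar w$. Then properties {\rm(ii)} and {\rm(iii)} of Theorem~\ref{thmB} hold, and $\F$ is constant near $\bar w$.
\end{lemma}

\begin{proof}
If $S:=\Phi(\bar w)$ is empty, so are the nearby solution sets, and there is nothing to prove. Let $S\neq\emptyset$. Property (ii) follows from Lemma~\ref{lemreg} and Theorem~\ref{crit}(b). Choose a bounded open neighborhood $O$ of $\bar w$ on which $\Phi$ is bounded and Lipschitz continuous. After shrinking $O$, there is $\alpha>0$ such that
\[
\|v+M^\T z\|\ge\alpha\|z\|\qquad\forall w=(M,c)\in O,\ u\in\Phi(w),\ v\in N(u;\Omega),\ z\in\R^l.
\]
Indeed, otherwise a passage to the limit with unit vectors $z$ would show that $\bar w$ is critical.

By the intersection rule~\cite[Theorem~6.42]{RW}, each $v'\in N(u;\Phi(w))$ has the form $v+M^\T z$ with $v\in N(u;\Omega)$. Then $\|v\|\le(1+\|M\|/\alpha)\|v'\|$, and $\langle v',u'-u\rangle=\langle v,u'-u\rangle$ for all $u'\in\Phi(w)$. We apply~\eqref{super} on a finite cover of the closure of $\Phi(O)$. This gives $\eta>0$ such that
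\begin{equation}\label{unif}
\langle v',u'-u\rangle\le\tfrac1{32}\|v'\|\,\|u'-u\|
\end{equation}
for all $w\in O$, all $u,u'\in\Phi(w)$ with $\|u'-u\|\le\eta$, and all $v'\in N(u;\Phi(w))$.

Put $\mu(w,a):=\dist(a,\Phi(w))$. This function is continuous on $O\times\R^d$. If $a$ is a convex combination of points $u_i\in\Phi(w)$ lying in a ball of radius $s\le\eta/4$, then
\begin{equation}\label{para}
\mu(w,a)\le s/8.
\end{equation}
To see this, let $u$ be a point of $\Phi(w)$ nearest to $a$. Then $v':=a-u$ is normal to $\Phi(w)$ at $u$, and $\|u_i-u\|\le4s$. Averaging~\eqref{unif} over $u'=u_i$ gives $\|v'\|^2\le\|v'\|s/8$.

Let $D:=\{(w,a)\in O\times\R^d:\mu(w,a)<\eta/8\}$. For a point $(w',a')\in D$ with $\mu(w',a')>0$, choose $q\in\Phi(w')$ nearest to $a'$. For all $(w,a)$ near $(w',a')$ one has
\[
\|q-a\|<\tfrac32\mu(w,a),\qquad \mu(w,q)<\tfrac14\mu(w,a).
\]
A partition of unity on $D\cap\{\mu>0\}$ gives a continuous map $T(w,a)=\sum_i\lambda_i(w,a)q_i$, where every $q_i$ with $\lambda_i(w,a)>0$ satisfies these two inequalities. The points of $\Phi(w)$ nearest to such $q_i$ lie within $2\mu(w,a)$ of $a$. So~\eqref{para} yields
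\[
\|T(w,a)-a\|\le\tfrac32\mu(w,a),\qquad \mu(w,T(w,a))\le\tfrac12\mu(w,a).
\]
Extend $T$ continuously to $D$ by $T(w,a)=a$ where $\mu(w,a)=0$. The iterates of $T(w,\cdot)$ converge uniformly on $D$ to a continuous map $\Gamma$ with
\[
\Gamma(w,a)\in\Phi(w),\qquad\|\Gamma(w,a)-a\|\le3\mu(w,a).
\]

In particular, $\Gamma(\bar w,\cdot)$ retracts a neighborhood of $S$ onto $S$. Shrink $O$ so that the Hausdorff distance between $\Phi(w)$ and $S$ is less than $\eta/48$ for $w\in O$. The two compositions of the maps $\Gamma(\bar w,\cdot):\Phi(w)\to S$ and $\Gamma(w,\cdot):S\to\Phi(w)$ move points by less than $\eta/8$. Joining them to the identity along segments and applying $\Gamma$ shows that these maps are homotopy inverse to each other. This proves (iii).

Finally, pull back a homogeneous basis of $H^*(S)$ to $E_O$ by the map $(w,u)\mapsto\Gamma(\bar w,u)$. The resulting classes restrict to a basis on every $\Phi(w)$, so~\eqref{sigma} is an isomorphism.
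\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thmB}.} Properties (i) and (ii) are equivalent by Lemma~\ref{lemreg} and Theorem~\ref{crit}(b). Lemma~\ref{retract} shows that (i) implies (iii), and (iii) clearly implies (iv). In the semialgebraic case, (iii) implies (v), and (v) implies (i) by Theorem~\ref{thmA} and Lemma~\ref{lemreg}. It remains to prove that (iv) implies (i).

Let $O$ be an open neighborhood of $\bar w$ and $R>0$ a number such that
\[
\beta(\Phi(w))=k<\infty\quad\text{and}\quad\Phi(w)\subset R\,\overline{\mathbb B}\qquad\forall w\in O.
\]
The set $\Sigma$ of critical points in $O$ is closed in $O$, because $\Phi(O)$ is bounded and $N(\cdot\,;\Omega)$ has closed graph. By Lemma~\ref{retract}, $\F$ is locally constant on $O\setminus\Sigma$. We assume that $\Sigma\ne\emptyset$ and derive a contradiction.

\medskip
\textit{Step 1: A complex with even-dimensional stalks.} Consider the pairs $(P,\xi)$, where $P\subset\R^d$ is a finite union of closed boxes with rational vertices and $\xi=(\xi_1,\dots,\xi_k)$ is a list of homogeneous classes in $H^*(P)$. There are countably many such pairs. Let $O_P$ be the open set $\{w\in O:\Phi(w)\subset\inte P\}$, and let
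\[
X(P,\xi):=\{w\in O_P:\ \xi_1|_{\Phi(w)},\dots,\xi_k|_{\Phi(w)}\text{ are linearly independent}\}.
\]
By (T4), these sets cover $O$. By (T4) again, a class of $H^*(P)$ that vanishes on $\Phi(w)$ vanishes on a neighborhood of $\Phi(w)$, and hence on all nearby solution sets. Thus $X(P,\xi)$ is closed in $O_P$, and so it is a countable union of closed sets.

We apply Baire's theorem to the locally compact space $\Sigma$. It gives a pair $(P,\xi)$ and an open ball $O_1\subset O_P$, centered at a point $w_0\in\Sigma$, such that $\Sigma\cap O_1\subset X(P,\xi)$. Pull the classes $\xi_i$ back to $E_{O_1}$, form the morphism~\eqref{sigma}, and complete it to a distinguished triangle
\begin{equation}\label{tri}
V_{O_1}\xrightarrow{\ \sigma\ }\F|_{O_1}\longrightarrow\G\xrightarrow{\ +1\ }.
\end{equation}
Since $\dim V=k=\dim\F_w$, we have
\begin{equation}\label{even}
\dim\G_w=\dim\ker\sigma_w+\dim\operatorname{coker}\sigma_w=2\dim\ker\sigma_w\qquad\forall w\in O_1.
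\end{equation}
In particular, $\G_w=0$ for $w\in\Sigma\cap O_1$. On $O_1\setminus\Sigma$ the complex $\G$ is locally constant. Therefore the set $\{w\in O_1:\G_w\ne0\}$ is open, and $\G$ is locally constant on it.

The point $w_0$ is critical and $\Omega$ is normally regular, so~\eqref{deg} holds for some $u_0$ and $z$. From now on we work in the subspace~\eqref{family}. Choose $\rho>0$ such that
\[
\Delta:=\{(p,t):|t|+R\|p\|<\rho\}\subset O_1,
\]
and let $Y:=\{w\in\Delta:\G_w\neq0\}$. This is an open subset of $\R^d\times\R$. In Steps 2--4 we prove that its components are contractible.

\medskip
\textit{Step 2: A segment determines the cohomology of a double cone.} For a vertical segment $I=\{p_1\}\times[t_1-\tau,t_1+\tau]\subset\Delta$ with $\tau>0$, put
\[
I^\diamond:=\{(p,t):|t-t_1|+R\|p-p_1\|\le\tau\}.
\]
The triangle inequality gives $I^\diamond\subset\Delta$. We claim that the restriction map
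\begin{equation}\label{diamond}
H^*(K;\G)\to H^*(I;\G)\ \text{ is bijective for every compact convex $K$ with }I\subset K\subset I^\diamond.
\end{equation}
Indeed, let $(p,t)\in K$ and $u\in\Phi(p,t)$. By~\eqref{slice}, $u\in\Phi(p_1,t')$ for $t':=t+\langle p_1-p,u\rangle$. As $\|u\|\le R$, we have $|t'-t_1|\le\tau$. Hence $\Phi(K)=\Phi(I)$.

The projections of $E_K$ and $E_I$ onto this common set have nonempty compact convex fibers, because the equation $Mu=c$ is linear in $(M,c)$. By the Vietoris--Begle theorem, $H^*(E_K)\to H^*(E_I)$ is bijective. So the assertion~\eqref{diamond} is true for $\F$. It is also true for the constant complex $V_{O_1}$. The five lemma applied to~\eqref{tri} proves it for $\G$.

\medskip
\textit{Step 3: If $I\subset Y$, then $I^\diamond\subset Y$.} Otherwise, choose a point $w=(p,t)$ of the compact set $I^\diamond\setminus Y$ for which $\|p-p_1\|$ is least. Then $p\ne p_1$, and the triangle $K$ spanned by $I$ and $w$ satisfies $K\setminus\{w\}\subset Y$. Fix $w'\in I$. Since $\G_w=0$, (T2) and (T3) give
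\[
H^*(K;\G)\cong H_c^*(K\setminus\{w\})\otimes\G_{w'}=0,\qquad H^*(I;\G)\cong\G_{w'}\neq0.
\]
This contradicts~\eqref{diamond}.

For $w=(p,t)\in Y$, let $(f(w),g(w))$ be the component of the open set $\{t':(p,t')\in Y\}$ that contains $t$. By what has just been proved, $Y$ contains the open neighborhood
\[
U(w):=\{(p',t'):f(w)+R\|p'-p\|<t'<g(w)-R\|p'-p\|\}
\]
of $w$. Consequently,
\[
f(w')\le f(w)+R\|p'-p\|,\qquad g(w')\ge g(w)-R\|p'-p\|\qquad\forall w'=(p',t')\in U(w).
\]
It follows that any two points $w'=(p',t')$ and $w''=(p'',t'')$ close enough to $w$ satisfy $w'\in U(w'')$ and $w''\in U(w')$. For such points,
\begin{equation}\label{fg}
|f(w')-f(w'')|\le R\|p'-p''\|,\qquad|g(w')-g(w'')|\le R\|p'-p''\|.
\end{equation}
Thus $f$ and $g$ are locally Lipschitz functions of $p$ alone, and
\[
\kappa:Y\to\R^d\times(0,1),\qquad\kappa(w):=\Big(p,\ \frac{t-f(w)}{g(w)-f(w)}\Big),
\]
is a local homeomorphism.

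\medskip
\textit{Step 4: The components of $Y$ are contractible.} Let $w\in Y$ and $\kappa(w)=(p,\lambda)$, and put $p_s:=(1-s)p$. We claim that the path $s\mapsto(p_s,\lambda)$, $0\le s\le1$, lifts through $\kappa$ to a path starting at $w$.

Suppose not. Then $p\ne0$, and the maximal lift $w_s=(p_s,t_s)$ is defined on an interval $[0,s_*)$ with $0<s_*\le1$. By~\eqref{fg}, the functions
\[
f_s:=f(w_s),\qquad g_s:=g(w_s),\qquad t_s=(1-\lambda)f_s+\lambda g_s
\]
are Lipschitz in $s$ with constant $R\|p\|$. We extend them continuously to $s_*$ and put $w_*:=(p_{s_*},t_{s_*})$. The function $|t_s|+R\|p_s\|$ is nonincreasing, so $w_*\in\Delta$. If $f_{s_*}<g_{s_*}$, then $w_*\in U(w_s)\subset Y$ for $s$ close to $s_*$, and the lift extends to $s_*$. Hence $f_{s_*}=g_{s_*}=t_{s_*}$.

Choose $\tau>0$ small, and then $s_1<s_*$ so close to $s_*$ that the segment
$I:=\{p_{s_1}\}\times[t_{s_*}-\tau,t_{s_*}+\tau]$ lies in $\Delta$ and the compact set
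\[
\Theta:=\{(p_s,t):s_1\le s\le s_*,\ f_s\le t\le g_s\}
\]
lies in $I^\diamond$. This is possible because $\Theta$ shrinks to $w_*$ as $s_1\to s_*$. The upper and lower edges of $\Theta$, including their common endpoint $w_*$, belong to $\Delta\setminus Y$. So $\G$ vanishes on them. The rest of $\Theta$ lies in $Y$ and is homeomorphic to the half-cell $[s_1,s_*)\times(0,1)$. By (T2), (T3) and~\eqref{half},
\begin{equation}\label{theta}
H^*(\Theta;\G)=0.
\end{equation}

Now consider $J:=\{p_{s_1}\}\times[f_{s_1},g_{s_1}]\subset I\cap\Theta$, and let $J^\circ$ be this segment without its endpoints. As $\G$ vanishes at the endpoints, the composition
\[
H_c^*(J^\circ;\G)\to H^*(I;\G)\to H^*(J;\G)
\]
is bijective. Its domain is nonzero by (T3), since $J^\circ\subset Y$. Together with~\eqref{diamond}, this shows that the restriction map $H^*(I^\diamond;\G)\to H^*(J;\G)$ is nonzero. But that map factors through $H^*(\Theta;\G)$, which contradicts~\eqref{theta}. The claim is proved.

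The lifts are unique. They depend continuously on the starting point, because each lifted path is covered by finitely many open sets on which $\kappa$ is a homeomorphism onto an open set. So they form a deformation retraction of $Y$ onto $Y\cap\{p=0\}$. The latter set is a disjoint union of open intervals. Hence every component of $Y$ is contractible.

\medskip
\textit{Step 5: The parity contradiction.} Lemma~\ref{lens} provides a half-cell $L\subset\Delta$ with $\dim H_c^*(L;\F)=1$. By~\eqref{half}, $H_c^*(L;V_{O_1})=0$. So~\eqref{tri} gives
\[
\dim H_c^*(L;\G)=1.
\]
On the other hand, let $Y_j$ be the components of $Y$, and choose points $w^j\in Y_j$. Since $\G$ vanishes on $L\setminus Y$, it follows from (T2), (T3) and Step~4 that
\[
H_c^*(L;\G)\cong\bigoplus_jH_c^*(L\cap Y_j)\otimes\G_{w^j}.
\]
By~\eqref{even}, the dimension of the right-hand side is even or infinite. This contradiction shows that $\Sigma=\emptyset$. In particular, (i) holds. \hfill$\Box$

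\medskip
The Euler characteristic of a finite set is its cardinality. Thus Theorem~\ref{thmA} turns a count of solutions into an implicit function theorem.

\begin{theorem}
Let $\C$ and $\Q$ be closed and semialgebraic. If {\rm(NSEP)} has exactly $k$ solutions, $1\le k<\infty$, for all data $w$ near $\bar w$, then there are Lipschitz functions $u_1,\dots,u_k$ on a neighborhood of $\bar w$ such that $\Phi(w)=\{u_1(w),\dots,u_k(w)\}$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thmA}(c), $\Phi$ is Lipschitz-like at each of the $k$ points of its graph over $\bar w$. Surround the $k$ solutions by disjoint small balls. For $w$ near $\bar w$, each ball contains at least one point of $\Phi(w)$, and hence exactly one, say $u_i(w)$. On a smaller neighborhood, the inclusion defining Lipschitz-likeness reads $\|u_i(w')-u_i(w)\|\le\ell\|w'-w\|$.
\end{proof}

\section{Nonhomogeneous Split Feasibility Problems}\label{s4}

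Given closed sets $\C\subset\R^n$, $\Q\subset\R^m$ and data $(A,b)\in\R^{m\times n}\times\R^m$, the \textit{nonhomogeneous split feasibility problem} (NSFP) is to find $x\in\C$ with $Ax+b\in\Q$. Its solution map is
\begin{equation}\label{Psi}
\Psi(A,b)=\{x\in\R^n:(x,Ax+b)\in\Omega\}
\end{equation}
with $\Omega=\C\times\Q$. We allow any closed set $\Omega\subset\R^n\times\R^m$ in~\eqref{Psi}. The choice $\Omega=\gph F$ then covers the generalized equation $Ax+b\in F(x)$. The regularity condition at $x\in\Psi(A,b)$ is
\begin{equation}\label{reg2}
(A^\T z,-z)\in N\big((x,Ax+b);\Omega\big)\ \Longrightarrow\ z=0.
\end{equation}
For (NSFP) this is the condition $(A^\T)^{-1}(-N(x;\C))\cap N(Ax+b;\Q)=\{0\}$ of~\cite{HXY2}.

\begin{theorem}\label{thmSFP}
Let $\Omega\subset\R^n\times\R^m$ be closed, and let $(\bar A,\bar b)$ be given.
\begin{itemize}
\item[\rm(1)] Suppose that one of the conditions {\rm(a)--(c)} of Theorem~\ref{thmA} holds, with $\Psi$ in place of $\Phi$, on an open neighborhood of $(\bar A,\bar b)$. Then $\Psi$ is Lipschitz-like at $((\bar A,\bar b),\bar x)$ for every $\bar x\in\Psi(\bar A,\bar b)$.
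\item[\rm(2)] Suppose that $\Omega$ is super-regular and $\Psi$ is locally bounded at $(\bar A,\bar b)$. Then the following properties are equivalent:
\begin{itemize}
\item[\rm(i)] condition~\eqref{reg2} holds for $(A,b)=(\bar A,\bar b)$ at every $x\in\Psi(\bar A,\bar b)$;
\item[\rm(ii)] $\Psi$ is Lipschitz continuous around $(\bar A,\bar b)$;
\item[\rm(iii)] $\beta(\Psi(A,b))$ is finite and constant near $(\bar A,\bar b)$.
\end{itemize}
They imply that all nearby solution sets are homotopy equivalent. If $\Omega$ is also semialgebraic, they hold if and only if $\chi(\Psi(A,b))$ is constant near $(\bar A,\bar b)$.
\end{itemize}
\end{theorem}

\begin{proof}
Consider the map~\eqref{Phi} for the same set $\Omega$, with $l=m$ and $M=[A\ \ {-B}]$. Let $\bar w$ correspond to $(A,B,c)=(\bar A,I_m,-\bar b)$, where $I_m$ is the identity matrix. For $w$ near $\bar w$ the matrix $B$ is invertible. With $(A',b')=\theta(w):=(B^{-1}A,-B^{-1}c)$, one has
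\begin{equation}\label{transfer}
\Phi(w)=\{(x,A'x+b'):x\in\Psi(A',b')\}.
\end{equation}
The map $\theta$ is smooth and has the affine right inverse $(A',b')\mapsto(A',I_m,-b')$.

By~\eqref{transfer}, the map $(w,x,y)\mapsto(w,x)$ is a homeomorphism between the graphs of $\Phi$ and $\Psi\circ\theta$ over a neighborhood of $\bar w$. So the topological hypotheses pass from $\Psi$ to $\Phi$, and the topological conclusions pass back. Formula~\eqref{transfer} also shows that local boundedness, Lipschitz-likeness at corresponding solutions and, under local boundedness, Lipschitz continuity hold for one of the two maps exactly when they hold for the other. Finally, condition~\eqref{reg} at $\bar w$ is~\eqref{reg2}. It remains to apply Theorems~\ref{thmA} and~\ref{thmB}.
\end{proof}

For classical constraint systems we obtain a counterpart of the theorem of Guddat, Jongen and R\"uckmann~\cite{GJR} in which only affine perturbations occur.

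\begin{theorem}\label{thmNLP}
Let $\varphi:\R^n\to\R^m$ be of class $C^1$, let $K\subset\R^m$ be closed and convex, and suppose that the map
\[
\Psi(A,b):=\{x\in\R^n:\varphi(x)+Ax+b\in K\}
\]
is locally bounded at $(0,0)$. Then Robinson's constraint qualification
\[
N(\varphi(x);K)\cap\ker\nabla\varphi(x)^\T=\{0\}
\]
holds at every $x\in\Psi(0,0)$ if and only if $\beta(\Psi(A,b))$ is finite and constant near $(0,0)$. For systems of equations and inequalities, this qualification is the Mangasarian--Fromovitz condition.
\end{theorem}

\begin{proof}
The set $\Omega:=\{(x,y):\varphi(x)+y\in K\}$ is the inverse image of $K$ under a $C^1$ submersion. So it is super-regular, and its normals at $(x,0)$ are the pairs $(\nabla\varphi(x)^\T v,v)$ with $v\in N(\varphi(x);K)$. Thus~\eqref{reg2} at $(A,b)=(0,0)$ is the stated qualification, and Theorem~\ref{thmSFP}(2) applies.
\end{proof}

\section{Illustrative Examples}\label{s5}

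All the examples concern (NSFP) with $m=1$ and $\Q=\{0\}$, so the solution sets are hyperplane sections of $\C$. The first one shows that the matrix has to be perturbed.

\begin{ex}
Let $\C=\{(s,s^3):|s|\le1\}$, $\bar A=(0\ \ 1)$ and $\bar b=0$. For $|b|\le1$, the set $\Psi(\bar A,b)$ is the single point $(-b^{1/3},-b)$. Hence $\Psi$ is not Lipschitz-like at $((\bar A,0),0)$, although small changes of $b$ alone do not affect the topology. By Theorem~\ref{thmSFP}, some arbitrarily small change of $(A,b)$ must do so. Indeed, for $A=(-\varepsilon^2\ \ 1)$ with $0<\varepsilon<1$, the set $\Psi(A,0)$ has three points.
\end{ex}

The next example shows that continuity of the solution map and constancy of the lower Betti numbers are not enough.

\begin{ex}
Let $n\ge3$, $\C=\{x\in\R^n:1\le\|x\|\le2\}$, $\bar A=(1\ \ 0\ \cdots\ 0)$ and $\bar b=-1$. Near $(\bar A,\bar b)$ the map $\Psi$ is continuous in the Hausdorff distance. Its value is an $(n-1)$-dimensional ball if $|b|\ge\|A\|$. Otherwise it is a shell homotopy equivalent to the sphere $S^{n-2}$. So the cohomology changes in degree $n-2$ only. For $\bar x=(1,0,\dots,0)$ and small $\varepsilon>0$,
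\[
\dist\big(\bar x,\Psi(\bar A,\bar b+\varepsilon)\big)=\sqrt{2\varepsilon},
\]
and $\Psi$ is not Lipschitz-like at $((\bar A,\bar b),\bar x)$. The same formula holds in $\ell^2$. There all the nearby solution sets are contractible, because infinite-dimensional spheres are. Thus contractibility of the solution sets does not imply Lipschitz-likeness in Hilbert spaces.
\end{ex}

In Theorem~\ref{thmB}, homotopy equivalence cannot be strengthened to homeomorphism, and super-regularity cannot be weakened to normal regularity.

\begin{ex}\label{ex3}
Let $\bar A=(1\ \ 0)$, $\bar b=0$, and
\[
\C_1=\{x\in\R^2:|x_1|\le1,\ 0\le x_2\le x_1^2\},\qquad
\C_2=\{x\in\R^2:|x_1|\le1,\ x_2\in\{0,x_1^2\}\}.
\]
For both sets the only solution is the origin, where the regular and the limiting normal cones equal $\{0\}\times\R$. So~\eqref{reg2} holds, and $\Psi$ is Lipschitz continuous around $(\bar A,\bar b)$. Both sets are amenable away from the origin.

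Near the origin, the normals to $\C_1$ are nonnegative multiples of $(0,-1)$ on the lower edge and of $(-2x_1,1)$ on the upper edge. They satisfy $\langle v,x'-x\rangle\le\|v\|\,\|x'-x\|^2$ for $x'\in\C_1$, so $\C_1$ is super-regular. Here $\Psi(\bar A,b)$ is a point for $b=0$ and a nondegenerate segment for small $b\ne0$.

The set $\C_2$ is normally regular at all its points. Here $\beta(\Psi(\bar A,b))$ equals $1$ for $b=0$ and $2$ for small $b\neq0$.
\end{ex}

Finally, for arbitrary closed sets, condition (a) of Theorem~\ref{thmA} cannot be replaced by the requirement that the solution sets be pairwise homeomorphic.

\begin{ex}
Let $S=\{0\}\cup\{1/j:j=1,2,\dots\}$, $\C=(S\times[-1,1])\cup\{(2,0)\}$, $\bar A=(0\ \ 1)$ and $\bar b=0$. Every nearby solution set is a copy of $S$ with at most one isolated point added, so it is homeomorphic to $S$. However, the solution $(2,0)$ disappears when $b$ is moved away from $0$. The total Betti number is infinite in this example.
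\end{ex}

\section{Conclusions}\label{s6}

For finite-dimensional nonhomogeneous split problems with super-regular constraint sets and locally bounded solution maps, Lipschitz stability is a topological property. It holds exactly when the total Betti number of the solution set is finite and does not change under small perturbations of the matrices and the right-hand side. For arbitrary closed sets, Lipschitz-likeness follows from topological triviality, or from acyclicity of uniformly bounded solution sets. For closed semialgebraic sets it follows from a locally constant Euler characteristic.

Example~\ref{ex3} shows that Lipschitz stability need not preserve the Betti numbers when the sets are only normally regular. We do not know whether the opposite implication, from a finite and constant total Betti number to Lipschitz stability, remains true for all compact constraint sets.

\begin{thebibliography}{99}

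\bibitem{Au} Aumann G. On a topological characterization of compact convex point sets. Ann. of Math. 1936;37:443--447.

\bibitem{Br} Bredon GE. Sheaf Theory. 2nd ed. Springer, New York, 1997.

\bibitem{Bu} Buczolich Z. Functions of two variables with large tangent plane sets. J. Math. Anal. Appl. 1998;220:562--570.

\bibitem{CE} Censor Y, Elfving T. A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms 1994;8:221--239.

\bibitem{DLR} Dontchev AL, Lewis AS, Rockafellar RT. The radius of metric regularity. Trans. Amer. Math. Soc. 2003;355:493--517.

\bibitem{vdD} van den Dries L. Tame Topology and O-minimal Structures. Cambridge University Press, 1998.

\bibitem{DW} Dydak J, Walsh J. Sheaves that are locally constant with applications to homology manifolds. In: Geometric Topology and Shape Theory. Lecture Notes in Math. 1283. Springer, Berlin, 1987; 65--87.

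\bibitem{GJR} Guddat J, Jongen HTh, R\"uckmann J. On stability and stationary points in nonlinear optimization. J. Austral. Math. Soc. Ser. B 1986;28:36--56.

\bibitem{HXY1} Huong VT, Xu HK, Yen ND. Stability analysis of split equality and split feasibility problems. 2024; arXiv:2410.16856.

\bibitem{HXY2} Huong VT, Xu HK, Yen ND. Stability of nonhomogeneous split equality and split feasibility problems with possibly nonconvex constraint sets. 2024; arXiv:2411.11019.

\bibitem{JTW} Jongen HTh, Twilt F, Weber GW. Semi-infinite optimization: structure and stability of the feasible set. J. Optim. Theory Appl. 1992;72:529--552.

\bibitem{KMS} Kashiwara M, Monteiro Fernandes T, Schapira P. Truncated microsupport and holomorphic solutions of D-modules. Ann. Sci. \'Ecole Norm. Sup. 2003;36:583--599.

\bibitem{KS} Kashiwara M, Schapira P. Sheaves on Manifolds. Springer, Berlin, 1990.

\bibitem{LLM} Lewis AS, Luke DR, Malick J. Local linear convergence for alternating and averaged nonconvex projections. Found. Comput. Math. 2009;9:485--513.

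\bibitem{Mi} Michael E. Paraconvex sets. Math. Scand. 1959;7:372--376.

\bibitem{Mor} Mordukhovich BS. Variational Analysis and Generalized Differentiation, Vol. I: Basic Theory. Springer, Berlin, 2006.

\bibitem{Mou} Moudafi A. Alternating CQ-algorithms for convex feasibility and split fixed-point problems. J. Nonlinear Convex Anal. 2014;15:809--818.

\bibitem{RT} Reich S, Tuyen TM. A new approach to solving split equality problems in Hilbert spaces. Optimization 2022;71:4423--4445.

\bibitem{Rob} Robinson SM. Regularity and stability for convex multivalued functions. Math. Oper. Res. 1976;1:130--143.

\bibitem{RW} Rockafellar RT, Wets RJ-B. Variational Analysis. Springer, Berlin, 1998.

\bibitem{Sch} Schapira P. Tomography of constructible functions. In: Applied Algebra, Algebraic Algorithms and Error-Correcting Codes. Lecture Notes in Comput. Sci. 948. Springer, Berlin, 1995; 427--435.

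\bibitem{Ud} Uderzo A. On Lipschitzian properties of multifunctions defined implicitly by ``split'' feasibility problems. 2026; arXiv:2603.29703.

\bibitem{Urs} Ursescu C. Multifunctions with convex closed graph. Czechoslovak Math. J. 1975;25:438--441.

\end{thebibliography}
\end{document}
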